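# A short proof of the Cramér moderate deviation theorem for Hotelling's $T^2$-statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Shao (2013) showed that the null tail probability of Hotelling's $T^2$-statistic at $x^2$ is asymptotically equivalent to the chi-squared tail, uniformly for $0\le x\le o(n^{1/6})$. We give an elementary proof of this theorem. The observations are replaced by normal vectors one at a time, and the total error is bounded by a small multiple of the tail probabilities being estimated. The proof needs only third moments, allows unbalanced samples, and uses no earlier limit theorem.

*Key words and phrases:* Cramér moderate deviation, Hotelling's $T^2$-statistic, Lindeberg's method, simultaneous tests.

## 1. Introduction

Suppose that $m$ hypotheses

$$H_{0i}:\ \mu_{1i}=\mu_{2i},\qquad 1\le i\le m,$$

about pairs of $d$-dimensional mean vectors are tested together, each by a two-sample Hotelling statistic $T_n^2$ with chi-squared calibration. The $p$-values that matter can be as small as $1/m$, so it is the relative error of the calibration that has to be controlled; see Fan, Hall and Yao (2007). Liu and Shao (2013) proved that, under the null hypothesis,

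$$\frac{\mathsf P(T_n^2\ge x^2)}{\mathsf P(\chi^2(d)\ge x^2)}\to1\qquad\text{uniformly for }x\in[0,o(n^{1/6})),\tag{1.1}$$

provided that the two sample sizes are comparable and the $(3+\delta)$th moments are finite. They conjectured that third moments suffice, and this was confirmed in 2026. We know of three proofs of results of this kind.

- Liu and Shao (2013) pass to an uncentered self-normalized sum and remove the large observations by an iteration. They treat the truncated sum with a net on the sphere and two earlier moderate deviation theorems.
- Jing, Liu, Wang and Zhou (2026) obtain the one-sample result under third moments. They average the scalar theorem of Jing, Shao and Wang (2003) over directions, recover the radial tail by Abel inversion, and then remove a ridge term and a truncation.
- Liu, Shao, Shi and Xu (2026) treat one and two samples under $p$th moments, $2<p\le3$, and find the optimal order of the error. They use a radial Stein equation, a smooth modification of the normalizing matrix, conditioning on all observations being small, and a recursive error estimate.

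The purpose of this paper is to prove (1.1) directly. A single observation, however large, cannot raise $T_n^2$ more than $2$ above its leave-one-out value. Replacing it by a normal vector therefore matters only when the leave-one-out value is already at least $x^2-O(1)$. That event has probability comparable to a tail of the kind we want to estimate. The third-order Taylor remainders then add up to a multiple of $x^3/\sqrt n$ times such a tail, and the resulting inequality can be solved. Apart from linear algebra and Taylor's formula, we use only Hoeffding's inequality and the Chernoff bound for chi-squared variables.

The ingredients have precedents. The replacement method is due to Lindeberg (1922); Chatterjee (2006) developed it for nonlinear functions. Bounding the unknown error in terms of itself is an old device, used with Lindeberg's method by Bolthausen (1982). For moderate deviations it is used with Stein's method by Liu and Zhang (2021) and by Liu, Shao, Shi and Xu (2026), whose paper is the closest to ours. The bound on the effect of one observation is a centered version of inequality (5.7) of Jing, Shao and Wang (2003), which Liu and Shao (2013) and Jing et al. (2026, Lemma 2.2) use to remove a truncation. Cai and Fang (2026) apply Lindeberg's method to self-normalized sums with a large Gaussian component to obtain Wasserstein bounds; the moderate deviation bound they derive is conditional on a conjecture. What is new here, to our knowledge, is that the one-observation bound makes Lindeberg's method give a relative error when it is applied to $T_n^2$ itself.

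Section 2 states the results and Section 3 proves them.

## 2. A Cramér type moderate deviation theorem under third moments

For Student's statistic, the moderate deviation theorem under a third moment is due to Shao (1999). For Hotelling's statistic, logarithmic tail asymptotics were found by Dembo and Shao (2006). We use the setting of Liu and Shao (2013).

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be two independent i.i.d. samples in $\mathbb R^d$, $d\ge1$, with means $\mu_1,\mu_2$ and positive definite covariance matrices $\Sigma_1,\Sigma_2$. Write $n=n_1+n_2$ and $N=\min(n_1,n_2)$. With $\bar X,\bar Y$ the sample means, put

$$V_{n1}=\frac1{n_1}\sum_{k=1}^{n_1}(X_k-\bar X)(X_k-\bar X)^\top,\qquad V_{n2}=\frac1{n_2}\sum_{k=1}^{n_2}(Y_k-\bar Y)(Y_k-\bar Y)^\top,$$

and

$$T_n^2=(\bar X-\bar Y)^\top\Big(\frac{V_{n1}}{n_1}+\frac{V_{n2}}{n_2}\Big)^{-1}(\bar X-\bar Y).$$

When the matrix is singular we set $T_n^2=0$; any other convention would do.

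**Theorem 2.1.** *Suppose that $\mu_1=\mu_2$ and that, for some $\beta<\infty$,*

$$\mathsf E\|\Sigma_1^{-1/2}(X_1-\mu_1)\|^3\le\beta,\qquad \mathsf E\|\Sigma_2^{-1/2}(Y_1-\mu_2)\|^3\le\beta .$$

*There are positive constants $c_0,C_0$, depending only on $d$ and $\beta$, such that*

$$\left|\frac{\mathsf P(T_n^2\ge x^2)}{\mathsf P(\chi^2(d)\ge x^2)}-1\right|\le C_0\left(\frac{(1+x)^3}{\sqrt N}\right)^{1/7}\tag{2.1}$$

*whenever $x\ge0$ and $(1+x)^3\le c_0\sqrt N$. In particular, as $N\to\infty$, the ratio tends to $1$ uniformly for $x\in[0,o(N^{1/6}))$.*

If $n_1\asymp n_2$, then $N\asymp n$, so this contains Theorem 2.1 of Liu and Shao (2013). The constants depend on the distributions only through $d$ and $\beta$. Hence, for fixed $\alpha$ and $\log m=o(N^{1/3})$, tests of nominal level $\alpha/m$ have true level $(1+o(1))\alpha/m$, uniformly over all hypotheses that share the bound $\beta$.

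The one-sample statistic behaves in the same way.

**Theorem 2.2.** *If $\mathsf E\|\Sigma_1^{-1/2}(X_1-\mu_1)\|^3\le\beta$, then the conclusions of Theorem 2.1 hold with $N=n_1$ and with $n_1(\bar X-\mu_1)^\top V_{n1}^{-1}(\bar X-\mu_1)$ in place of $T_n^2$.*

**Remark 2.1.** Our contribution is the proof. The exponent $1/7$ in (2.1) comes from a crude smoothing and plays no role in (1.1). For $d\ge2$, Liu, Shao, Shi and Xu (2026) obtain the optimal exponent $1$, which we do not recover.

## 3. Proof of main results

We may assume that $\mu_1=\mu_2=0$ and, by enlarging $\beta$, that a standard normal vector in $\mathbb R^d$ also satisfies the moment bound. The letters $c,C$ denote positive constants that depend only on $d$ and $\beta$ and may change from line to line. For symmetric matrices, $A\preceq B$ means that $B-A$ is nonnegative definite, and $\|A\|$ is the spectral norm. Fix $x\ge0$ and put

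$$\tau=x^2+4,\qquad \eta=\tau^{3/2}/\sqrt N .$$

Since $\eta\le8(1+x)^3/\sqrt N$, we may assume throughout that $\eta$ is smaller than a suitable constant. This also makes $N$ large.

We quote two standard inequalities. If $\xi_1,\dots,\xi_\nu$ are independent and $|\xi_i|\le L$, then Hoeffding's (1963) inequality states that

$$\mathsf P\Big(\Big|\sum_{i=1}^\nu(\xi_i-\mathsf E\xi_i)\Big|\ge\nu u\Big)\le2e^{-\nu u^2/(2L^2)},\qquad u>0.\tag{3.1}$$

The Chernoff bound for chi-squared variables is

$$\mathsf P(|\chi^2(\nu)-\nu|\ge\nu u)\le2e^{-\nu u^2/8},\qquad0<u\le1.\tag{3.2}$$

### 3.1. Proof of Theorem 2.1

Let $F(t)=\mathsf P(\chi^2(d)\ge t)$ for $t\in\mathbb R$. The hazard rate $-F'(t)/F(t)$ tends to $1/2$ at infinity and is $O(t^{-1/2})$ near zero, so it is at most $C(1+t^{-1/2})$ for $t>0$. Integrating gives

$$F(t-h)\le(1+C\sqrt h)F(t)\quad(t\in\mathbb R,\ 0\le h\le6),\qquad F(\tau)\ge e^{-C\tau}.\tag{3.3}$$

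List the observations as $X_1,\dots,X_{n_1},Y_1,\dots,Y_{n_2}$. Give each one a normal counterpart with the same mean and covariance matrix, all $2n$ vectors being independent. For $0\le k\le n$, let $Q_k$ be the statistic computed from the first $k$ observations and the counterparts of the other $n-k$. Thus $Q_n=T_n^2$, while $Q_0$ is based on normal data. Define

$$D=\max_{0\le k\le n}\ \sup_{t\le x^2}\left|\frac{\mathsf P(Q_k\ge t)}{F(t)}-1\right| .$$

This is finite, because $F(t)\ge F(x^2)>0$. It suffices to show that $D\le C\eta^{1/7}$.

The cost of one replacement is given by the following proposition, which is proved in Section 3.2.

**Proposition 3.1.** *Let $t\le x^2$ and $B\ge1$. Let $f:\mathbb R\to[0,1]$ be smooth and satisfy*

$$f=0\ \text{ on }(-\infty,t-1],\qquad f=1\ \text{ on }[t+1,\infty),\qquad |f'|,|f''|,|f'''|\le B.\tag{3.4}$$

*If the $k$th observation belongs to sample $j\in\{1,2\}$, then*

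$$|\mathsf Ef(Q_k)-\mathsf Ef(Q_{k-1})|\le CB\,(\tau/n_j)^{3/2}\,\mathsf P(Q_k\ge t-6)+Ce^{-cn_j}.$$

Fix $t\le x^2$ and put $\varepsilon=\eta^{2/7}$. Rescaling a fixed smooth step function gives $f_-$ and $f_+$ that satisfy (3.4) with $B=C\varepsilon^{-3}$ and

$$I\{y\ge t+\varepsilon\}\le f_-(y)\le I\{y\ge t\}\le f_+(y)\le I\{y\ge t-\varepsilon\}.$$

By the definition of $D$ and (3.3), $\mathsf P(Q_k\ge t-6)\le C(1+D)F(t)$ for every $k$. Summing the bounds of Proposition 3.1, we get, for $0\le k\le n$,

$$|\mathsf Ef_\pm(Q_k)-\mathsf Ef_\pm(Q_0)|\le C\varepsilon^{-3}\eta\,(1+D)F(t)+Ce^{-cN}.\tag{3.5}$$

Next consider the normal data that define $Q_0$. Put $\gamma=N^{-1/3}$ and $M_j=\Sigma_j^{-1/2}V_{nj}\Sigma_j^{-1/2}$. For a unit vector $\theta$, the variable $n_j\theta^\top M_j\theta$ has the $\chi^2(n_j-1)$ distribution. Apply (3.2) with $u=\gamma/(4d)$ to the vectors $e_i$ and $(e_i+e_l)/\sqrt2$, $i<l$. By polarization, outside an event of probability at most $Ce^{-cN^{1/3}}$, all entries of $M_1-I_d$ and $M_2-I_d$ are at most $\gamma/d$ in absolute value. In that case $(1-\gamma)\Sigma_j\preceq V_{nj}\preceq(1+\gamma)\Sigma_j$ for $j=1,2$, and hence

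$$(1-\gamma)Q_0\le W\le(1+\gamma)Q_0,$$

where

$$W=(\bar X-\bar Y)^\top\Big(\frac{\Sigma_1}{n_1}+\frac{\Sigma_2}{n_2}\Big)^{-1}(\bar X-\bar Y)$$

has exactly the $\chi^2(d)$ distribution. Since $t+\varepsilon\le\tau$ and $\tau\gamma=\eta^{2/3}\le\varepsilon$, it follows that

$$F(t+2\varepsilon)-Ce^{-cN^{1/3}}\le\mathsf Ef_\pm(Q_0)\le F(t-2\varepsilon)+Ce^{-cN^{1/3}}.\tag{3.6}$$

Now $\mathsf P(Q_k\ge t)$ lies between $\mathsf Ef_-(Q_k)$ and $\mathsf Ef_+(Q_k)$. Combine (3.3), (3.5) and (3.6), divide by $F(t)\ge F(\tau)$, and take the supremum over $k$ and $t$. This yields

$$D\le C\varepsilon^{-3}\eta\,(1+D)+C\sqrt\varepsilon+Ce^{C\tau-cN^{1/3}}.$$

Because $\tau=\eta^{2/3}N^{1/3}$ and $\eta$ is small, the last term is at most $CN^{-1/2}\le C\eta$. Also $\varepsilon^{-3}\eta=\sqrt\varepsilon=\eta^{1/7}$. Therefore

$$D\le C\eta^{1/7}(1+D).$$

Since $D$ is finite, $D\le2C\eta^{1/7}$ as soon as $C\eta^{1/7}\le1/2$. This proves (2.1). $\square$

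### 3.2. Proof of Proposition 3.1

We begin with a deterministic lemma that describes how the statistic depends on one observation.

**Lemma 3.1.** *Let $V$ be positive definite, $s\in\mathbb R^d$ and $1/2\le\kappa\le1$. For $z\in\mathbb R^d$ put*

$$q=s^\top V^{-1}s,\qquad R(z)=(s+z)^\top(V+\kappa zz^\top)^{-1}(s+z),\qquad\rho(z)=(\tau\,z^\top V^{-1}z)^{1/2}.$$

(i) *$R(z)\le q+2$ for all $z$.*

(ii) *If $\rho(z)\le1$, then $R(z)\ge\min(q,\tau)-3$.*

(iii) *For $t$, $B$ and $f$ as in Proposition 3.1, there is a polynomial $\pi$ of degree at most two such that*

$$|f(R(z))-\pi(z)|\le CB\rho(z)^3\,I\{q\ge t-3\}\qquad\text{for all }z.$$

*Proof.* Let $a=s^\top V^{-1}z$ and $b=z^\top V^{-1}z$, so that $a^2\le qb$. The Sherman–Morrison formula gives $R=q+2a+b-\kappa(a+b)^2/(1+\kappa b)$, that is,

$$\Delta:=R-q=\frac{\Lambda}{1+\kappa b},\qquad\text{where }\ \Lambda=2a-\kappa a^2+b.\tag{3.7}$$

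Since $2a-\kappa a^2\le1/\kappa$, we have $\Delta\le1/\kappa\le2$, which is (i).

If $\rho\le1$, then $a^2\le q/\tau$, and (3.7) gives $\Delta\ge-2|a|-a^2\ge-3\max(1,q/\tau)$. For $q\le\tau$ this says that $R\ge q-3$. For $q>\tau$ it says that $R\ge q(1-3/\tau)\ge\tau-3$. This is (ii).

For (iii) there are three cases. If $q<t-3$, then $f(R)=0$ for all $z$ by (i), and we take $\pi=0$.

If $q>\tau$, take $\pi=1$. When $\rho\le1$, (ii) gives $R\ge\tau-3\ge t+1$, so $f(R)=1$. Hence $|f(R)-1|\le I\{\rho>1\}\le\rho^3$.

If $t-3\le q\le\tau$, then $|a|\le\rho$ and $b\le\rho^2$. Take

$$\pi=f(q)+f'(q)\Lambda+2f''(q)a^2,$$

which has degree at most two in $z$. When $\rho>1$, we have $|f(R)-\pi|\le1+6B\rho^2\le7B\rho^2\le 7B\rho^3$. When $\rho\le1$, (3.7) gives

$$|\Delta|\le|\Lambda|\le4\rho,\qquad|\Delta-\Lambda|\le4\rho^3,\qquad|\Delta-2a|\le6\rho^2,\qquad|\Delta^2-4a^2|\le36\rho^3.$$

The claim now follows from Taylor's formula,

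$$\Big|f(q+\Delta)-f(q)-f'(q)\Delta-\tfrac12f''(q)\Delta^2\Big|\le B|\Delta|^3/6.\qquad\square$$

To control $\rho$ we need only a lower bound on the sample covariance matrix. Such a bound holds with exponentially high probability, because large observations can only increase a Gram matrix.

**Lemma 3.2.** *Let $U_1,\dots,U_\nu$ be independent, with mean zero, a common positive definite covariance matrix $\Sigma$, and $\mathsf E\|\Sigma^{-1/2}U_i\|^3\le\beta$. Let $\bar U$ be their average and $A=\sum_i(U_i-\bar U)(U_i-\bar U)^\top$. There is an event $G$, determined by the $U_i$, with $\mathsf P(G^c)\le Ce^{-c\nu}$, on which $A$ is positive definite and*

$$(u-\bar U)^\top A^{-1}(u-\bar U)\le\frac2\nu\big(1+\|\Sigma^{-1/2}u\|^2\big)\qquad\text{for all }u\in\mathbb R^d.$$

*Proof.* By a linear change of variables, assume that $\Sigma=I_d$. Write $\tilde u=(1,u^\top)^\top$, so that $\mathsf E\tilde U_i\tilde U_i^\top=I_{d+1}$. Choose $K=K(d,\beta)$ such that $\mathsf E\|\tilde U_i\|^2I\{\|\tilde U_i\|>K\}\le1/4$ for all $i$, and put

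$$M=\sum_i\tilde U_i\tilde U_i^\top I\{\|\tilde U_i\|\le K\}.$$

Then $\mathsf EM\succeq\frac34\nu I_{d+1}$. By (3.1), applied to each entry, the event $G=\{\|M-\mathsf EM\|\le\nu/4\}$ satisfies $\mathsf P(G^c)\le Ce^{-c\nu}$. On $G$ we have $\sum_i\tilde U_i\tilde U_i^\top\succeq M\succeq\frac12\nu I_{d+1}$.

Given $\theta\in\mathbb R^d$, let $w=(-\theta^\top\bar U,\theta^\top)^\top$. On $G$,

$$\theta^\top A\theta=\sum_i(w^\top\tilde U_i)^2\ge\frac\nu2\|w\|^2\ge\frac\nu2\|\theta\|^2 .$$

Thus $A$ is positive definite, and

$$\big(\theta^\top(u-\bar U)\big)^2=(w^\top\tilde u)^2\le\frac2\nu(1+\|u\|^2)\,\theta^\top A\theta .$$

Taking $\theta=A^{-1}(u-\bar U)$ completes the proof. $\square$

*Proof of Proposition 3.1.* The statistic is symmetric in the two samples, so we may take $j=1$. The statistics $Q_k$ and $Q_{k-1}$ have $n-1$ vectors in common; let $\mathcal F$ be the $\sigma$-field they generate. The remaining vector $u$ is $X_k$ for $Q_k$ and the normal counterpart $X_k^*$ for $Q_{k-1}$. Both are independent of $\mathcal F$.

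Let $U_1,\dots,U_\nu$, where $\nu=n_1-1$, be the common vectors in the first sample, and take $\bar U$, $A$ and $G\in\mathcal F$ from Lemma 3.2. Adding $u$ to these vectors changes their mean to $\bar U+(u-\bar U)/n_1$ and changes $A$ to $A+(\nu/n_1)(u-\bar U)(u-\bar U)^\top$. On $G$, the statistic therefore equals $R(z)$ of Lemma 3.1, with

$$z=\frac{u-\bar U}{n_1},\qquad s=\bar U-\bar Y,\qquad V=\frac A{n_1^2}+\frac{V_{n2}}{n_2},\qquad\kappa=\frac{\nu}{n_1}.$$

Here $\bar Y$ and $V_{n2}$ are computed from the common second sample, so $s$, $V$ and $q$ are $\mathcal F$-measurable.

Since $V\succeq A/n_1^2$, Lemma 3.2 gives $\rho(z)^2\le4\tau(1+\|\Sigma_1^{-1/2}u\|^2)/n_1$ on $G$. Hence, for both $u=X_k$ and $u=X_k^*$,

$$\mathsf E\big(\rho(z)^3\mid\mathcal F\big)\le C(\tau/n_1)^{3/2}\qquad\text{on }G.\tag{3.8}$$

Given $\mathcal F$, the quantity $\pi(z)$ of Lemma 3.1(iii) is a polynomial of degree at most two in $u$. Its conditional expectation is thus the same for $u=X_k$ and $u=X_k^*$. Using (3.8) on $G$, and $0\le f\le1$ on $G^c$, we obtain

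$$|\mathsf Ef(Q_k)-\mathsf Ef(Q_{k-1})|\le CB(\tau/n_1)^{3/2}\,\mathsf P(G,\ q\ge t-3)+Ce^{-cn_1}.\tag{3.9}$$

Finally, we put the observation $u=X_k$ back. By (3.8) and Markov's inequality, $\mathsf P(\rho(z)>1\mid\mathcal F)\le C\eta\le1/2$ on $G$. If $G$ occurs, $q\ge t-3$ and $\rho(z)\le1$, then $Q_k\ge t-6$ by Lemma 3.1(ii). Consequently,

$$\mathsf P(G,\ q\ge t-3)\le2\,\mathsf P(Q_k\ge t-6).$$

Substituting this into (3.9) proves the proposition. $\square$

### 3.3. Proof of Theorem 2.2

Delete every term that involves $\bar Y$, $V_{n2}$ or $\Sigma_2$ in Sections 3.1 and 3.2, and put $n=N=n_1$. The argument is otherwise unchanged. $\square$
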